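# Tight Audit Budgets for Deterring Misreporting Fraud in Recurring Benefits Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Benefits programs pay the same users period after period, while eligibility changes in ways the administrator cannot observe. We determine how many audits it takes to deter misreporting in such a program. We repeat the audit game of Jalota, Tsao and Pavone for $T$ periods with $n$ users and a fixed fine, and let types and private information follow an arbitrary exogenous process. The administrator commits to an audit policy and may offer one extra report, but cannot observe strategies, pay bonuses or exclude anyone. Users are risk neutral, do not discount, and do not observe one another's play.

With at most $B$ audits per period, worst-case fraud per user and period can be made to vanish as $T\to\infty$ if and only if $BT/(n\log T)\to\infty$. When $B\ge 2\log_2 T$ and $n/B$ exceeds a constant, the optimal lifetime fraud per user is
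$$\Theta\big(\min\{T,\ (n/B)\log(n/B)\}\big).$$
Without a budget, the minimax sum of excess payments and audit costs is $\Theta(\sqrt{T\log T})$ per user. Constants depend only on the stage game. The upper bounds use no prior and hold in every equilibrium. The lower bounds hold even if the administrator knows the prior and selects the equilibrium.

## 1. Introduction

Food assistance and transit subsidies are recurring programs. A user files a claim every month, and the amount due depends on circumstances such as income or commuting costs. These circumstances change, and users often know of the changes in advance. An administrator who wants to prevent *misreporting fraud* must rely on audits. Audits are scarce, however, and the law limits fines.

Jalota, Tsao and Pavone (2024), henceforth JTP, ask whether a modest audit budget can protect a large program. In their one-period model, a budget for a single audit supports the same outcome as an unlimited budget, whatever the number of users. The reason is that their administrator observes each user's mixed reporting strategy, and so can aim its one audit at whoever cheats too often. It also knows the type distribution. JTP leave repeated interaction with an unknown distribution for future work.

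We study the budget question when the administrator has neither kind of information. Repetition should help, since a user who is treated leniently has something to lose by being caught. But leniency is the only reward available, and it is worthless to a user who expects no further chance to overclaim. The administrator cannot tell who these users are, or when a user becomes one. Moreover, every user under close watch takes up audits needed to deter the others, so widespread fraud can be self-fulfilling. We show that both obstacles can be overcome for every exogenous type process, and we find the price up to constant factors.

**Our Contributions:** Throughout, the administrator commits to its policy and may offer one extra report. Users maximize undiscounted expected payoffs and do not observe one another's play. Constants may depend on the benefit schedule, the fine and the audit cost.

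1. *The Audit–Fraud Trade-off:* For $2\le F\le T/512$, holding lifetime fraud to $F$ per user takes $\Theta(T\log F/F)$ audits per user in the worst case (Theorem 1). One policy attains this bound for all type processes and in all equilibria. It lets each user accumulate *passes* to overclaim, and audits at a rate inversely proportional to the number of unspent passes.

2. *The Optimal Use of a Hard Budget:* With at most $B\ge2\log T$ audits per period and $n/B$ above a constant, the minimax lifetime fraud per user is $\Theta(\min\{T,(n/B)\log(n/B)\})$ (Theorem 2). For every $B\ge1$, the worst-case fraud rate can be made to vanish exactly when $BT/(n\log T)\to\infty$ (Corollary 1). In particular, one audit per period can police $o(T/\log T)$ users, and in the worst case no more.

3. *Coalitions:* If $B\ge 2l\log T$, the same upper bound survives when any $l$ users follow arbitrary strategies agreed before play (Theorem 3).

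4. *Comparison with No Audits:* There is an environment with linear fraud in which a budget of $o(n\log T/T)$ removes only a vanishing share of it (Corollary 2). With no budget, the minimax total cost is $\Theta(\sqrt{T\log T})$ per user (Corollary 3).

All proofs are in the appendix.

## 2. Related Literature

Our stage payoffs and fraud measure come from JTP. Committed auditing goes back to Townsend (1979) and Border and Sobel (1987). Das, Yu and Zhang (2026) compute committed audit policies that are optimal against the worst equilibrium. They also learn to compete with the best fixed audit vector when agents respond round by round. That benchmark generally has cost linear in $T$. Our users are forward-looking, and it is the cost itself that becomes sublinear.

The idea of rewarding compliance with future leniency is due to Landsberger and Meilijson (1982), Greenberg (1984) and Harrington (1988). It parallels the forfeitable pension of Becker and Stigler (1974). Solan and Zhao (2021) study dynamic monitoring with a per-period capacity. In these models the opportunity to cheat recurs, so leniency has a dependable value. Here its value is private and may vanish at any time.

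The closest prior-free result is by Dai, Blanchard and Jaillet (2025). They allocate a good repeatedly among $K$ agents whose values are i.i.d. over time from unknown distributions. By excluding caught liars, they obtain an equilibrium with $O(K^2)$ regret and $O(K^3\log T)$ audits, and they prove an $\Omega(1)$ lower bound on audits. We share their principle of auditing in inverse proportion to what an agent has to lose. With arbitrary type processes that stake cannot be estimated from the past, and without exclusion it may be zero. Our policy therefore has to make users *choose* to hold a stake. The two models differ, and neither result implies the other.

Quota and token mechanisms for known type distributions appear in Jackson and Sonnenschein (2007) and Guo and Hörner (2015). Chassang (2013) and Chassang and Kapon (2022) give guarantees for arbitrary processes when payments can be designed. Bassetto and Phelan (2008) study self-fulfilling noncompliance, and Kleiman and Kilmer (2009) show how concentrated, prioritized enforcement can remove it. Our budget rule combines a priority order with exponential congestion prices, as in Awerbuch, Azar and Plotkin (1993). Our lower bound sums incentive constraints along chains of types, as in Myerson (1981), for a new multiscale prior.

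## 3. Model and Preliminaries

Throughout, $\log$ is base two and $[x]_+=\max\{x,0\}$.

### 3.1 Audit Game Parameters

There are $n$ users and $T\ge2$ periods. Types lie in a finite set $\mathcal S$, and type $m$ is entitled to $f(m)$ credits. We choose units so that $f_{\max}-f_{\min}=1$. Let $\delta\in(0,1]$ be the gap between the two highest values of $f$. An audit costs $c>0$ and reveals the user's current type. The fine is $k>0$.

An *environment* is a finitely supported joint distribution of all types $m_{i,t}$ and of private signals. User $i$ sees $m_{i,t}$ and a signal at the start of period $t$. Types and signals do not depend on play, but are otherwise unrestricted. They may be correlated across users and periods, and signals may reveal future types.

### 3.2 Player Strategies and Payoffs

In each period, each user files a report $s\in\mathcal S\cup\{\star\}$. The extra report $\star$ is never a true type, and $f(\star)=f_{\max}$. The user's payoff is that of JTP. Net of the entitlement $f(m)$, it is
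$$
u=\begin{cases} f(s)-f(m)&\text{if not audited},\\ 0&\text{if audited and } s=m,\\ -[f(m)-f(s)]_+-k&\text{if audited and } s\ne m.\end{cases}\tag{1}
$$

The administrator commits to a *policy*. A policy may exchange private messages, from finite sets, with the users. It chooses whom to audit as a random function of all reports, messages and audit results so far. It cannot alter (1). A policy *has budget $B$*, for a positive integer $B$, if it never audits more than $B$ users in a period, whatever the users do.

Users observe only their own types, signals, messages and audits. User $i$ maximizes the expected *rent* $\mathcal U_i=\mathbb E\sum_t u_{i,t}$.

### 3.3 Misreporting Fraud and Equilibrium Notion

Following JTP, the *fraud* of user $i$ is $\mathcal E_i=\mathbb E\sum_t[u_{i,t}]_+$, so $\mathcal E_i\ge\mathcal U_i$. Let $N_i$ be the expected number of audits of user $i$. We write $\mathcal E,\mathcal U,N$ for averages over users.

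An *equilibrium* is a Bayes–Nash equilibrium among the users. One exists because the game is finite. Since truthful reporting guarantees zero rent, $\mathcal U_i\ge0$ in every equilibrium.

**Definition 1 (Minimax Fraud).**
$$\Phi(n,B,T)=\inf_{\text{policies with budget }B}\ \ \sup_{\text{environments}}\ \ \sup_{\text{equilibria}}\ \mathcal E .$$

### 3.4 Discussion of Modeling Assumptions

In JTP, users commit to observable strategies and the administrator responds. Here the administrator publishes its rules and the users respond in private. Our lower bounds therefore do not contradict their results.

The report $\star$ lets a user overclaim openly, and such overclaims count as fraud. If $\mathcal S$ already contains a top-benefit label that never occurs, that label can serve as $\star$. The lower bounds hold with or without it.

## 4. Equilibrium Analysis: Budget Unconstrained Setting

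We first count audits without capping them, so that each user can be treated separately.

### 4.1 Main Results

Set $M=\lceil 32/\delta\rceil$ and $C_0=2600M$.

**Theorem 1 (Audit–Fraud Trade-off).** *Let $2\le F\le T$.*

*(i) There is a policy such that, in every environment and every equilibrium, each user has*
$$\mathcal E_i\le F\qquad\text{and}\qquad N_i\le C_0\,\frac{T\log F}{F}.$$

*(ii) If $F\le T/512$, there is an environment such that, under every policy, every equilibrium with $\mathcal U\le F$ has*
$$N\ge \frac{2^{-15}}{1+k}\cdot\frac{T\log F}{F}.$$
*In particular, this holds for every equilibrium with $\mathcal E\le F$.*

#### 4.1.1 The Pass Account

Given $F\ge2$, define
$$\Lambda=\lceil\log F\rceil,\qquad \gamma=\frac1{640M\Lambda},\qquad \alpha=\frac{\delta}{2T(1+k)},\qquad \eta=\frac{C_0\log F}{F},$$
$$g(x)=\Big[\frac1{1+x}-\frac1F\Big]_+,\qquad h(x)=\gamma g(x).$$

Each user has an account, which the user can see. It holds a real *balance* and an integer *grade* $j$, both initially zero, and it starts *unflagged*. In period $t$ the administrator announces an *allowance* $\mu_t>0$ and proceeds as follows.

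1. **Holidays.** If $\mu_t\ge1$, there is no audit, the account is unchanged, and we set $\sigma_t=\chi_t=0$. Otherwise the period is a *working period*, and steps 2–4 apply.

2. **Credit.** The balance rises by $2^{-j}\mu_t$, to a value $L_t$. Let
$$\sigma_t=\min\{1,\ 4/(1+L_t)\}$$
if the account is unflagged, and $\sigma_t=1$ otherwise. With probability $\sigma_t$, the administrator secretly reserves an audit slot. Let $\chi_t$ indicate this event.

3. **Spending a pass.** An unflagged user with $L_t\ge1$ who reports $\star$ *spends a pass*, and the balance falls by one. A reserved slot is then used only with probability $\alpha/\sigma_t$, and the account is not flagged. Independently, the user is *demoted* from grade $j$ to grade $j+1$ with probability $h(L_t-1)$.

4. **Other reports.** Any other report is audited exactly when a slot was reserved. If the audit finds it false, the account is flagged permanently.

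Since $L_t\le T$, we have $\alpha<\sigma_t$ in every working period. We write $b_t$ for the balance at the end of period $t$.

Theorem 1 uses $\mu_t=F/T$, but Section 5 needs random allowances. We call the allowances *exogenous* if they take finitely many values, are unaffected by the user's actions, and are independent, jointly with the user's types and signals, of the coins tossed by or for that user.

**Proposition 1 (One Account).** *Let the allowances be exogenous, and let $Z=\mathbb E\sum_t\mu_t$.*

*(i) If the user best responds, or is always truthful, then fraud is at most $Z$ and*
$$\mathbb E\sum_t\mu_t\chi_t\le\eta\max\{F,Z\}.$$

*(ii) Under any strategy, fraud is at most $1+2Z$.*

#### 4.1.2 A Hard Environment

Let $\mathcal E^{\text{No Audit}}$ be the fraud per user when nobody is audited and everyone claims $f_{\max}$.

**Proposition 2 (Lower Bound).** *For each integer $1\le W\le T/32$ there is an environment, with independent and identically distributed users, in which $\mathcal E^{\text{No Audit}}\ge T/(128W)$ and every equilibrium of every policy satisfies*
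$$\mathcal E\ \ge\ \mathcal U\ \ge\ \mathcal E^{\text{No Audit}}\Big(1-\frac{16(1+k)N}{W\log(T/W)}\Big).$$

### 4.2 Key Ideas for Establishing Theorem 1

Fix a user with exogenous allowances. Let $\mathcal G_t$ be generated by the user's types, signals and allowances through period $t$, and let $v_t=f_{\max}-f(m_t)$. Spending a pass has expected payoff
$$w_t=(1-\alpha)v_t-\alpha k.$$
This lies in $[\delta/2,1]$ if $v_t>0$, and is negative if $v_t=0$.

Play on holidays has no effect on the account, so we leave holiday payoffs out. Call a strategy *lawful* if in each working period it either reports truthfully or spends a pass. Let $V_t(b,j)$ be the best expected payoff after period $t$ from a lawful strategy, given $\mathcal G_t$, balance $b$ and grade $j$.

*Ingredient (i): the balance works as a bond.* The administrator does not know what a balance is worth to its owner. It does know that one pass out of $x$ accounts for at most a $2/x$ share of the continuation value.

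**Lemma 1 (Value of a Pass).** *$V_t(b,j)$ is nonnegative, nondecreasing in $b$ and nonincreasing in $j$. For $x\ge1$,*
$$V_t(x-1,j)\ge[1-2/x]_+\,V_t(x,j).$$

A hidden lie saves one pass, but risks the whole continuation value with probability about $4/x$. The unknown value cancels from this comparison.

**Lemma 2 (Sub-Optimality of Hidden Lies).** *Almost surely, every best response is lawful. An optimal lawful strategy spends passes only when $v_t>0$.*

*Ingredient (ii): users choose to keep the bond.* A user who spent each pass on arrival would need constant auditing. Demotion discourages this, since spending from a low balance risks halving all future credit.

**Lemma 3 (Demotion Is Unlikely).** *From any period, balance and grade, a user following an optimal lawful strategy is ever demoted with conditional probability at most $1/4$.*

This is the main technical step. A user who expects many chances to overclaim has much to lose from demotion. If such a user often spent from a low balance, holding back one pass would be a profitable deviation. A user who expects few chances may not care about demotion, but cannot spend fast enough to keep the balance low. We make this dichotomy quantitative at each of the $\Lambda$ dyadic scales of the balance.

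*Ingredient (iii): every scale must be audited.* In the hard environment, users know in advance when their spells of low entitlement occur. A user can conceal the last spell by imitating someone whose spells ended earlier. The gap before that spell may lie on any of about $\log(T/W)$ scales, and deterrence requires audits on each of them. Rents left at one spell carry over to all later ones.

### 4.3 Discussion

The policy estimates nothing, and stores two numbers and a flag per user. In equilibrium nobody is flagged or underreports. A truthful user always receives the full entitlement. The small probability $\alpha$ serves only to stop indifferent users from wasting passes, which lets the guarantee cover every equilibrium.

## 5. Equilibrium Analysis: Budget Constrained Setting

Theorem 1 controls audits on average over time. With correlated types, however, all users may run down their balances at once and require many audits in the same period. We now impose a hard cap. Let $r=n/B$.

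### 5.1 Optimal Fraud under a Budget

We give every user a pass account and let allowances respond to congestion. Fix $\kappa>0$. In each period, before reports are filed, the administrator processes the users in order, setting
$$\mu_{1,t}=\frac FT,\qquad \mu_{i+1,t}=\mu_{i,t}\,\frac{1+\kappa\chi_{i,t}}{1+\kappa\eta}.\tag{2}$$
Each reserved slot raises the allowances of later users, until they reach a holiday. No user can influence their own allowance.

**Lemma 4 (Congestion).** *Suppose that*
$$B\ln(1+\kappa)\ge\ln(T/F)+n\kappa\eta.\tag{3}$$
*Then policy (2) has budget $B$. Under any strategy profile, each user's allowances are exogenous. If all but at most $l\ge0$ users best respond or are always truthful, then $\mathbb E\sum_t\mu_{i,t}\le(1+\kappa)^lF$ for every $i$.*

**Theorem 2 (Minimax Fraud).** *Let $T\ge64$ and $1\le B\le n$. There is a constant $C$, depending only on $\delta$, such that the following hold.*

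*(i) If $r\ge2$ and $B\ge2\log T$, then $\Phi(n,B,T)\le C\min\{T,\ r\log r\}$.*

*(ii) For every such $B$, including $B<2\log T$, we have $\Phi(n,B,T)\le C\sqrt{rT\log T}$.*

*(iii) If $\rho:=r/(32(1+k))\ge16$, then $\Phi(n,B,T)\ge\frac1{512}\min\{T,\ \rho\log\rho\}$.*

*Hence, for fixed $f$ and $k$, whenever $B\ge2\log T$ and $n/B\ge512(1+k)$,*
$$\Phi(n,B,T)=\Theta\Big(\min\Big\{T,\ \frac nB\log\frac nB\Big\}\Big).$$

In this range, the fraud that a user commits over the *whole* program is bounded in terms of the audit rate $B/n$ and the stage game alone. The next result needs no lower bound on $B$.

**Corollary 1 (Budget Threshold).** *Fix $f$ and $k$. Along any sequence with $T\to\infty$ and $1\le B\le n$,*
$$\frac{\Phi(n,B,T)}{T}\to0\quad\Longleftrightarrow\quad\frac{BT}{n\log T}\to\infty .$$

### 5.2 Extension to User Coalitions

Members of a coalition might attract audits on purpose, to raise their partners' allowances. As in JTP, we let members choose their strategies jointly, with each strategy using only that member's own information.

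**Theorem 3 (Coalitions).** *Let $l\ge1$ be an integer, $r\ge2$ and $B\ge2l\log T$. There is a policy with budget $B$ with the following property in every environment. If up to $l$ users follow arbitrary strategies, and each other user best responds or is always truthful, then every user has $\mathcal E_i\le Cr\log r$. The constant $C$ depends only on $\delta$.*

The budget must grow at least linearly in $l$ for such a guarantee to be nontrivial. If $l$ users always have the lowest type and always claim $f_{\max}$, their average fraud is at least $(1-B/l)T$ under any policy with budget $B$.

## 6. Comparison to the Status Quo without Audits

Far below the threshold of Corollary 1, audits can be almost useless.

**Corollary 2 (Small Budgets).** *For $T\ge32$ there is an environment with $\mathcal E^{\text{No Audit}}\ge T/128$ in which every equilibrium of every policy with budget $B$ has*
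$$\mathcal E\ge\Big(1-16(1+k)\frac{BT}{n\log T}\Big)\mathcal E^{\text{No Audit}}.$$

The administrator in JTP minimizes payments above entitlements, net of fines, plus audit costs. Per user, this total is $\mathcal U+cN$. It is generally linear in $T$ without audits, and also when their one-period equilibrium is repeated.

**Corollary 3 (Total Cost).** *Fix $f$, $k$ and $c$, and impose no budget. The minimax value of $\mathcal U+cN$, with the worst case taken over environments and equilibria, is $\Theta(\sqrt{T\log T})$ as $T\to\infty$. The same holds for $\mathcal E+cN$.*

## 7. Conclusion and Future Work

In the worst case over exogenous type processes, a committed administrator with a fixed fine needs on the order of $\log T$ audits per user to hold fraud to a small constant rate. Pass accounts attain the optimal trade-off without a prior and in every equilibrium. Congestion-dependent allowances keep it optimal under a hard budget $B\ge2\log T$.

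Several questions remain. Our constants are large, so the results identify rates and are not a calibration for short programs. For $B<2\log T$ we find the threshold but not the exact rate. We do not know whether the optimal rate is attainable without the report $\star$, without commitment, or when users communicate during play.

## References

Awerbuch, B., Azar, Y., & Plotkin, S. (1993). Throughput-competitive on-line routing. *Proceedings of FOCS*.

Bassetto, M., & Phelan, C. (2008). Tax riots. *Review of Economic Studies*, 75.

Becker, G. S., & Stigler, G. J. (1974). Law enforcement, malfeasance, and compensation of enforcers. *Journal of Legal Studies*, 3.

Border, K. C., & Sobel, J. (1987). Samurai accountant: A theory of auditing and plunder. *Review of Economic Studies*, 54.

Chassang, S. (2013). Calibrated incentive contracts. *Econometrica*, 81.

Chassang, S., & Kapon, S. (2022). Prior-free dynamic allocation under limited liability. *Theoretical Economics*, 17.

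Dai, Y., Blanchard, M., & Jaillet, P. (2025). Non-monetary mechanism design without priors: Achieving efficiency via adaptive costly audits. arXiv:2502.08412 (revised 2026; preliminary version in COLT 2025).

Das, S., Yu, F.-Y., & Zhang, Y. (2026). Optimally auditing adversarial agents. *Proceedings of AAAI*. arXiv:2604.25085.

Greenberg, J. (1984). Avoiding tax avoidance: A (repeated) game-theoretic approach. *Journal of Economic Theory*, 32.

Guo, Y., & Hörner, J. (2015). Dynamic mechanisms without money. Cowles Foundation Discussion Paper 1985.

Harrington, W. (1988). Enforcement leverage when penalties are restricted. *Journal of Public Economics*, 37.

Jackson, M. O., & Sonnenschein, H. F. (2007). Overcoming incentive constraints by linking decisions. *Econometrica*, 75.

Jalota, D., Tsao, M., & Pavone, M. (2024). Combatting misreporting fraud in government benefits programs. arXiv:2402.16162.

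Kleiman, M., & Kilmer, B. (2009). The dynamics of deterrence. *Proceedings of the National Academy of Sciences*, 106.

Landsberger, M., & Meilijson, I. (1982). Incentive generating state dependent penalty system: The case of income tax evasion. *Journal of Public Economics*, 19.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research*, 6.

Solan, E., & Zhao, C. (2021). Dynamic monitoring under resource constraints. *Games and Economic Behavior*, 129.

Townsend, R. M. (1979). Optimal contracts and competitive markets with costly state verification. *Journal of Economic Theory*, 21.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Define
$$\widetilde V_t(b,j)=(1-h(b))V_t(b,j)+h(b)V_t(b,j+1),$$
$$Y_t(L,j)=\max\{V_t(L,j),\ w_t+\widetilde V_t(L-1,j)\},$$
where the second option is present only if $L\ge1$. Then $V_T=0$ and
$$V_{t-1}(b,j)=\mathbb E\big[\mathbf 1_{\{\mu_t\ge1\}}V_t(b,j)+\mathbf 1_{\{\mu_t<1\}}Y_t(b+2^{-j}\mu_t,j)\ \big|\ \mathcal G_{t-1}\big].$$
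Nonnegativity and both monotonicity claims follow by backward induction, because $h$ is nonincreasing.

Let $\psi(x)=[1-2/x]_+$, and assume the last claim for $V_t$. Since $\psi$ is nondecreasing, it suffices to show that $Y_t(L-1,j)\ge\psi(L)Y_t(L,j)$ for $L\ge1$. This is trivial if $L\le2$. It follows from the induction hypothesis if $Y_t(L,j)=V_t(L,j)$.

Otherwise $L>2$ and $Y_t(L,j)=w_t+A$, where $A=\widetilde V_t(L-1,j)\ge0$. Since $\gamma\le1/4$,
$$\xi:=\frac{h(L-2)-h(L-1)}{1-h(L-1)}\in\Big[0,\ \frac1{L(L-1)}\Big].$$
Applying the induction hypothesis at grades $j$ and $j+1$ gives
$$\widetilde V_t(L-2,j)\ge\psi(L-1)(1-\xi)A\ge\Big(1-\frac2{L-1}-\xi\Big)A\ge\Big(1-\frac2{L-2}\Big)A.$$
At balance $L-1$, reporting truthfully is worth $V_t(L-1,j)\ge A$. Averaging the two options with weights $2/L$ and $\psi(L)$,
$$Y_t(L-1,j)\ge\frac2LA+\psi(L)\Big(w_t+A-\frac{2A}{L-2}\Big)=\psi(L)(w_t+A).\qquad\blacksquare$$

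### A.2 Proof of Lemma 2

A flagged user is audited in every working period, and so has value zero. We show by backward induction that an unflagged user's unrestricted value is $V_t$, and that unlawful reports are strictly suboptimal.

Consider a working period with credited balance $L$. A false report that does not spend a pass is worth at most
$$(1-\sigma_t)v_t-\sigma_tk+(1-\sigma_t)V_t(L,j).\tag{4}$$
If $\sigma_t=1$, this is negative, so the truth is strictly better.

If $\sigma_t<1$, then $L>3$ and $\sigma_t=4/(1+L)\ge3/L$. By Lemma 1 and $h(L-1)\le\gamma/L$,
$$\widetilde V_t(L-1,j)\ge\Big(1-\frac\gamma L\Big)\Big(1-\frac2L\Big)V_t(L,j)\ge(1-\sigma_t)V_t(L,j).$$
Also $w_t>(1-\sigma_t)v_t-\sigma_tk$, because $\alpha<\sigma_t$ and $k>0$. So spending a pass is strictly better than (4). This completes the induction.

Finally, if $v_t=0$, then $w_t+\widetilde V_t(L-1,j)<V_t(L,j)$, so spending is strictly worse than the truth. $\blacksquare$

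### A.3 Proof of Lemma 3

We use backward induction on the starting period $t_0$, for all balances and grades at once. The claim is trivial for $t_0=T$. Assume it for all $t>t_0$, and fix a grade $j$.

For $t\le t'$, let $I(t,t')$ be the sum of $2^{-j}\mu_\tau$ over working periods $\tau\in(t,t']$. Let $D(t,t')$ be the number of those periods with $v_\tau>0$. For $b\ge0$ and an integer $R\ge1$, let $H(t,b,R)$ be the *high demand* event that there are periods $t\le t'<t''\le T$ with
$$I(t,t')\ge4R\qquad\text{and}\qquad D(t',t'')\ge R+b+\tfrac12I(t,t'').\tag{5}$$
This event belongs to $\mathcal G_T$.

**Step 1: Demotion is costly when high demand is likely.** Let $\Gamma_t(b)=V_t(b,j)-V_t(b,j+1)\ge0$. We claim that, for $t>t_0$,
$$\Gamma_t(b)\ge\frac{\delta R}2\Big(\frac12-\mathbb P\big(H(t,b,R)^c\mid\mathcal G_t\big)\Big).\tag{6}$$

A user at $(b,j)$ simulates a *shadow* who starts at $(b,j+1)$ and plays an optimal lawful strategy. The user spends a pass whenever the shadow does. Call the user's balance minus the shadow's the *surplus*. The user also spends an *extra* pass in each working period $\tau$ in which:

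- $v_\tau>0$ and the shadow does not spend;
- the surplus after crediting is at least $R$;
- fewer than $R$ extra passes have been spent, and none has caused a demotion.

While the surplus is nonnegative, a copied pass is no more likely to demote the user than the shadow. The user can therefore run the simulation so that any copied pass that demotes the user also demotes the shadow. At most one extra pass causes a demotion, so the user's grade never exceeds the shadow's. Hence the surplus stays nonnegative, and the strategy is feasible. Its expected payoff is $V_t(b,j+1)$ plus at least $\delta/2$ per extra pass.

By the induction hypothesis, the shadow is ever demoted with probability at most $1/4$. Each extra pass leaves a balance of at least $R-1$, so it causes a demotion with probability at most $\gamma/R$. Thus some extra pass causes a demotion with probability at most $\gamma\le1/4$.

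Suppose neither event occurs and (5) holds. Then the two grades remain $j$ and $j+1$. By period $t'$ the user has received at least $2R$ more credit than the shadow. From then on the surplus is at least $R$, since there are at most $R$ extra passes. The shadow spends at most $b+\frac12I(t,t'')$ passes by period $t''$. So at least $R$ of the periods counted by $D(t',t'')$ are not used by the shadow, and all $R$ extra passes are spent. This has conditional probability at least $\frac12-\mathbb P(H(t,b,R)^c\mid\mathcal G_t)$, which proves (6).

**Step 2: Holding back one pass is not profitable.** Fix an optimal lawful strategy that starts in grade $j$ at the end of period $t_0$. All expectations are conditional on that starting history. Let $P$ be the set of later periods in which it spends a pass while in grade $j$, including the pass that causes demotion, if any. The probability of demotion is
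$$p=\mathbb E\sum_{t\in P}h(b_t).$$

Consider a deviator who simulates this strategy but skips the first pass in $P$. The deviator then copies it, with one more pass in hand, until the simulated user is demoted, and plays optimally afterwards. Demotions are coupled as in Step 1.

Skipping the pass costs at most $1$. At each $t\in P$, with probability at least $h(b_t)-h(b_t+1)$, the simulated user is demoted and the deviator is not. The deviator then gains at least $\Gamma_t(b_t)$, by Lemma 1. If both are demoted, the deviator's continuation value is still at least the simulated user's. Optimality therefore gives
$$1\ge\mathbb E\sum_{t\in P}\big(h(b_t)-h(b_t+1)\big)\Gamma_t(b_t).\tag{7}$$

The function $(1+x)g(x)$ is nonincreasing, so $h(b)-h(b+1)\ge h(b)/(b+2)$. Let $\ell_t$ be the power of two with $\ell_t\le1+b_t<2\ell_t$, and set
$$R_t=3M\ell_t\ge M(b_t+2),\qquad H_t=H(t,b_t,R_t),\qquad q=\mathbb E\sum_{t\in P}h(b_t)\mathbf 1_{H_t^c}.$$
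The summand in (7) is at least $Mh(b_t)\Gamma_t(b_t)/R_t$. The event $\{t\in P\}$ and the balance $b_t$ are determined by $\mathcal G_t$ and by coins independent of $\mathcal G_T$. So (6), (7) and the tower property give $1\ge\frac{\delta M}2(\frac p2-q)$. Since $\delta M\ge32$,
$$p\le\tfrac18+2q.\tag{8}$$

**Step 3: Few passes are spent without high demand ahead.** Fix a sample path and a power of two $\ell$, and put $R=3M\ell$. Let $P^\ell=\{t\in P:\ell_t=\ell\}$. If this set is nonempty, let $t''$ be its last element. We show that $H_t$ holds whenever $t\in P^\ell$ is followed by at least $13R$ further elements of $P^\ell$.

All credit in $(t,t'']$ is received at grade $j$, and at least $13R$ passes are spent there. Hence $I(t,t'')\ge13R-b_t\ge12R$. Let $t'$ be the first period with $I(t,t')\ge4R$. Then $I(t,t')<4R+1$, so $t'<t''$. By Lemma 2, every pass spent in $(t',t'']$ is counted by $D(t',t'')$. Therefore
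$$
\begin{aligned}
D(t',t'')&\ge b_{t'}+I(t',t'')-b_{t''}\\
&\ge I(t,t'')-4R-1-b_{t''}\\
&\ge\tfrac12I(t,t'')+2R-1-b_{t''}\\
&\ge\tfrac12I(t,t'')+R+b_t.
\end{aligned}
$$
The last line uses $1+b_t+b_{t''}<4\ell\le R$. So (5) holds.

Thus $H_t$ fails for at most $13R=39M\ell$ elements of $P^\ell$, and each has $h(b_t)\le\gamma/\ell$. Moreover, $h(b_t)=0$ unless $\ell<F$, which leaves $\Lambda$ values of $\ell$. Hence
$$q\le39M\gamma\Lambda=\frac{39}{640}<\frac1{16},$$
and (8) gives $p\le1/4$. $\blacksquare$

### A.4 Proof of Proposition 1

Under any strategy, the number of passes spent is at most the total allowance of working periods. The number of holidays is at most the total allowance of holidays. Each period yields fraud at most $1$, so passes and holidays contribute at most $Z$ to expected fraud.

*(i)* The user is lawful, by Lemma 2 or by truthfulness, so there is no other fraud. Grade $j$ is reached with probability at most $4^{-j}$. This follows from Lemma 3 for a best response, and a truthful user is never demoted.

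Let $G(x)=\int_0^xg$, so that $0\le G\le\ln F\le\Lambda$. Since $g$ is nonincreasing, a credit in grade $j$ raises $G$ of the balance by at least $2^{-j}\mu_tg(L_t)$. A pass lowers it by at most $g(b_t)$. Let $P_j$ be the set of periods in which a pass is spent in grade $j$. Telescoping over the working periods begun in grade $j$,
$$\sum_{t\text{ in grade }j}2^{-j}\mu_tg(L_t)\le\Lambda\,\mathbf 1\{\text{grade }j\text{ is reached}\}+\sum_{t\in P_j}g(b_t).$$
The last sum has expectation $\mathbb P(\text{grade }j+1\text{ is reached})/\gamma$. Therefore
$$\mathbb E\sum_{t\text{ working}}\mu_tg(L_t)\le\sum_{j\ge0}2^j\Big(4^{-j}\Lambda+\frac{4^{-j-1}}\gamma\Big)=(2+320M)\Lambda.$$
Now $\sigma_t\le4g(L_t)+4/F$ in working periods, and $\Lambda\le2\log F$. So
$$\mathbb E\sum_t\mu_t\chi_t=\mathbb E\sum_t\mu_t\sigma_t\le(16+2560M)\log F+\frac{4Z}F\le\eta\max\{F,Z\}.$$

*(ii)* A flagged user commits no fraud in working periods. Let $\lambda_t$ indicate that $t$ is a working period in which the user is unflagged and files a false report without spending a pass. The slot is secret, so summing over working periods gives
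$$\mathbb E\sum_t\lambda_t=\mathbb E\sum_t\frac{\lambda_t\chi_t}{\sigma_t}.$$
At most one term on the right is nonzero, and $1/\sigma_t\le1+L_t\le1+\sum_\tau\mu_\tau$. These reports therefore add at most $1+Z$. $\blacksquare$

### A.5 Proof of Proposition 2

**The environment.** Fix a *low* type with benefit $f_{\min}$ and a *high* type with benefit $f_{\max}$. Set
$$K=\lfloor\log(T/W)\rfloor-1,\qquad Q=\Big\lfloor\frac T{8WK}\Big\rfloor,\qquad z=\sum_{d=0}^{K-1}2^{-d}\in[1,2).$$
Since $T/W\ge32$, we have $K\ge\max\{4,\frac12\log(T/W)\}$. Also $T/W\ge2^{K+1}\ge8K$, so $Q\ge1$.

A *link* is a pair $(d,a)\in\{0,\dots,K-1\}\times\{0,\dots,W-1\}$, drawn with probability $2^{-d}/(zW)$. A *record* $\omega$ is a list of links. It determines a set $X(\omega)$ of periods, starting from $X(\emptyset)=\emptyset$, as follows. Let $x=\max X(\omega)$, with $\max\emptyset=0$. If $x>T/2$, appending a link adds nothing. Otherwise, appending $(d,a)$ adds the block
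$$J_{d,a}=x+W(2^d-1)+a2^d+\{1,\dots,2^d\}.$$
For a given $\omega$, these blocks are pairwise disjoint. They lie in $(x,T]$ because $W2^K\le T/2$.

Each user independently draws a length uniformly from $\{0,\dots,Q\}$, and then a record of that many independent links. The user learns the record in period 1, is low on $X(\omega)$, and is high in all other periods.

Let $x_\nu$ be the expected size of $X$ for a record of length $\nu$. Each link advances $\max X$ by at most $2WK$ in expectation, so $\mathbb E\max X\le T/4$ for every $\nu\le Q$. By Markov's inequality, $\max X\le T/2$ with probability at least $1/2$. Since $\mathbb E\,2^d=K/z$, we get $x_{\nu+1}-x_\nu\ge K/(2z)$. Hence
$$\mathcal E^{\text{No Audit}}=\frac1{Q+1}\sum_{\nu=0}^Qx_\nu\ge\frac{QK}{4z}\ge\frac T{128W}.\tag{9}$$

**One incentive constraint.** Fix a policy, an equilibrium and a user $i$. Conditional on record $\omega$, let $U(\omega)$ be the expected rent, $N(\omega)$ the expected number of audits, and $N(\omega,J)$ the expected number of audits in the periods $J$. Every record has positive probability, so the user's strategy is optimal for each record.

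Let $\omega'$ extend $\omega$ by one link that adds the block $J$. A user with record $\omega'$ can behave exactly as one with record $\omega$ until audited in $J$, and report truthfully afterwards. The two records give the same types outside $J$, and other users' records are independent. So the two plays can be coupled to coincide until such an audit.

If no such audit occurs, payments are equal and the imitator's rent is larger by $|J|$. If one occurs in period $t$, the imitator's earlier payoffs are at least those of $\omega$. From $t$ on, the imitator gets at least $-k$ in total. Record $\omega$ gets at most $0$ from $t$ on, because its type stays high. Since $|J|+k\le(1+k)|J|$,
$$U(\omega')\ge U(\omega)+|J|-(1+k)\,|J|\,N(\omega,J).\tag{10}$$
If the link adds nothing, (10) holds with $J=\emptyset$.

**Summing the constraints.** For every block, its probability times its length equals $1/(zW)$. The blocks are disjoint, so averaging (10) over the new link gives
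$$\mathbb E[U(\omega')\mid\omega]\ge U(\omega)+\mathbb E\big[\,|J|\ \big|\ \omega\big]-\frac{1+k}{zW}N(\omega).$$
Let $U^{(\nu)}$ and $N^{(\nu)}$ be the means of $U$ and $N$ over records of length $\nu$. We have $U^{(0)}\ge0$ and $\sum_\nu N^{(\nu)}=(Q+1)N_i\le2QN_i$. Telescoping gives, for every $\nu\le Q$,
$$U^{(\nu)}\ge x_\nu-\frac{2Q(1+k)N_i}{zW}.$$
Average over $\nu$, and use $Q/z\le4\,\mathcal E^{\text{No Audit}}/K$ from (9), to get
$$\mathcal U_i\ge\mathcal E^{\text{No Audit}}\Big(1-\frac{8(1+k)N_i}{WK}\Big).$$
Averaging over users and using $K\ge\frac12\log(T/W)$ completes the proof. $\blacksquare$

### A.6 Proof of Theorem 1

*(i)* Give each user a pass account with $\mu_t=F/T$, so that $Z=F$. Proposition 1(i) gives $\mathcal E_i\le F$ and $(F/T)N_i\le C_0\log F$.

*(ii)* Apply Proposition 2 with $W=\lfloor T/(512F)\rfloor\ge T/(1024F)$. Then $\mathcal E^{\text{No Audit}}\ge4F$, so $\mathcal U\le F$ forces
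$$N\ge\frac34\cdot\frac{W\log(T/W)}{16(1+k)}\ge\frac{2^{-15}}{1+k}\cdot\frac{T\log F}F.\qquad\blacksquare$$

### A.7 Proof of Lemma 4

Suppose $B$ slots have been reserved in period $t$ before user $i$ is processed. By (2) and (3),
$$\mu_{i,t}\ge\frac FT(1+\kappa)^Be^{-n\kappa\eta}\ge1.$$
So user $i$ has a holiday, and no further slot is reserved. Every audit requires a slot, so the policy has budget $B$.

Fix a strategy profile. By induction on $i$, the play of user $i$ is a function of the environment's draw and of the coins tossed by or for users $1,\dots,i$. This uses the assumption that users do not observe one another's play. The allowances of user $i$ therefore depend only on the environment and on the coins of earlier users, so they are exogenous.

Let $Z_i=\mathbb E\sum_t\mu_{i,t}$, so that $Z_1=F$. Suppose $Z_i\le\theta F$ with $\theta\ge1$. If user $i$ best responds or is always truthful, Proposition 1(i) gives
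$$Z_{i+1}=\frac{Z_i+\kappa\,\mathbb E\sum_t\mu_{i,t}\chi_{i,t}}{1+\kappa\eta}\le\frac{\theta F+\kappa\eta\,\theta F}{1+\kappa\eta}=\theta F.$$
For any other user, $Z_{i+1}\le(1+\kappa)\theta F$. The claim follows by induction. $\blacksquare$

### A.8 Proof of Theorem 3

Let $\kappa=1/l$, $y=3C_0r$ and $F=2y\log y$. Then $\log F\le2\log y$, so $\eta\le1/(3r)$. Hence
$$n\kappa\eta\le\frac{B\kappa}3\le\frac{B\kappa\ln2}2.$$
Since $B\ge2l\log T$, we also have $\ln(T/F)\le\ln T\le B\kappa(\ln2)/2$. As $\ln(1+\kappa)\ge\kappa\ln2$ for $\kappa\le1$, condition (3) holds.

By Lemma 4, the policy has budget $B$ and $Z_i\le(1+1/l)^lF\le eF$. By Proposition 1(ii), every user has $\mathcal E_i\le1+2eF\le Cr\log r$. $\blacksquare$

### A.9 Proof of Theorem 2

*(i)* Apply Theorem 3 with $l=1$, and note that fraud never exceeds $T$.

*(ii)* Let $F=\sqrt{eC_0rT\log T}$. If $F\ge T$, the bound is trivial. Otherwise set $1+\kappa=eT/F$. Then
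$$B\ln(1+\kappa)\ge B+\ln(T/F)\qquad\text{and}\qquad n\kappa\eta\le\frac{enTC_0\log T}{F^2}=B.$$
So (3) holds. Lemma 4 with $l=0$ and Proposition 1(i) give $\mathcal E_i\le F$ in every equilibrium.

*(iii)* Let $y_0=\min\{T,\rho\log\rho\}\ge64$, $W=\lceil T/y_0\rceil$ and $y=T/W$. Then $32\le y_0/2\le y\le y_0$, so Proposition 2 applies. We have $y/\log y\le\rho$: this is clear if $y\le\rho$, and otherwise follows from $y\le\rho\log\rho$. A policy with budget $B$ has $N\le T/r$, so
$$\frac{16(1+k)N}{W\log(T/W)}\le\frac y{2\rho\log y}\le\frac12.$$
Hence $\mathcal E\ge y/256\ge y_0/512$. $\blacksquare$

### A.10 Proofs of Corollaries 1–3

*Corollary 1.* Sufficiency follows from Theorem 2(ii). For necessity, suppose that $BT/(n\log T)\le A$ along a subsequence, so that $N\le A\log T$. Apply Proposition 2 with $W=\lceil64(1+k)A\rceil$. For large $T$ we have $W\le T/32$ and $\log(T/W)\ge\frac12\log T$. Hence $\Phi\ge T/(256W)$ along the subsequence.

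*Corollary 2.* Apply Proposition 2 with $W=1$ and $N\le BT/n$.

*Corollary 3.* Let $F=\sqrt{T\log T}$, with $T$ large enough that $F\le T/512$. Theorem 1(i) gives
$$\mathcal U+cN\le\mathcal E+cN\le(1+cC_0)F.$$
In the environment of Theorem 1(ii), every equilibrium has $\mathcal U\ge0$. It also has either $\mathcal U>F$ or $N\ge2^{-16}F/(1+k)$, because $\log F\ge\frac12\log T$. In both cases $\mathcal U+cN=\Omega(F)$. $\blacksquare$
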